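\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\nega}{\mathit{neg}}

\begin{document}
\mainmatter
\title{Learning to Maximize F1 Score\\ from the Fewest Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how many examples are needed to learn a classifier
whose F1 score is close to the best in a given class.
Suppose that the label has base rate $b$, and that the best score in a class of VC dimension $d$ is $F$.
We show that on the order of
\[
\frac{d\ln(e/F)+\ln(1/\delta)}{b}\left(\frac{F(1-F)}{\varepsilon^2}+\frac1\varepsilon\right)
\]
examples suffice to score $F-\varepsilon$ with probability $1-\delta$, without knowledge of $b$ or $F$.
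For rare labels and linear classifiers in two or more dimensions,
we prove a lower bound that matches in every parameter.
As a special case, if only a threshold is learned, then the factor $\ln(e/F)$ disappears
and maximizing empirical F1 is optimal.
For general classes, maximizing empirical F1 is not optimal:
every learner that stays inside the class can be forced to pay a further factor $\ln(1/b)$.
The main tool is an agnostic learner whose excess error is governed by
the true positives of the competing classifier, and not by its mistakes.
\end{abstract}

\keywords{machine learning, F1 score, sample complexity, agnostic learning, class imbalance}

\section{Introduction}

When positive examples are rare, classifiers are usually compared by F1 score and not by error rate.
For error rate, the number of examples needed to compete with the best classifier in a class
is now known up to a constant factor, at every value of the best error \cite{mqz}.
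For F1, the corresponding question has, to our knowledge, remained open.
In this paper, we answer it.%
\footnote{The main upper and lower bounds are proved for all F$\beta$ scores,
with explicit dependence on $\beta$.}

Two methods are available for learning under F1.
The first maximizes the empirical score over the class.
Its standard analysis asks for about $d/(b^2\varepsilon^2)$ examples,
where $d$ is the VC dimension, $b$ is the base rate, and $\varepsilon$ is the tolerance \cite{ye}.
The second reduces the problem to cost-sensitive classification \cite{parambath}.
Even with an optimal learner for error rate, the resulting bound does not improve as the best score $F$ becomes small.
Low scores are typical for rare labels, so this case matters.

We show that the right number of examples is
\begin{equation}
\Theta\!\left(\frac{d\ln(e/F)+\ln(1/\delta)}{b}
\left(\frac{F(1-F)}{\varepsilon^2}+\frac1\varepsilon\right)\right).
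\label{eq:main}
\end{equation}
The upper bound holds for every class and every distribution (Theorem~\ref{th:upper}).
The lower bound holds already for linear classifiers, whenever $b$ and $\varepsilon$
are at most small constant multiples of $F$ (Theorem~\ref{th:lower}).

The base rate enters (\ref{eq:main}) only through the factor $1/b$.
Thus the expected number of positive examples that a learner needs does not grow as the label becomes rarer.
We show that this is false for every learner that must return a member of the class (Theorem~\ref{th:proper}).

The bound is also asymmetric in $F$.
There is no logarithmic factor when $F$ is near one, but there is an unavoidable one when $F$ is near zero.
A classifier with a low score may find only a small fraction of the positives,
which leaves room for many disjoint rivals that look equally good on a sample.
As a case study, we consider thresholds on a fixed score.
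These are nested, so the effect does not arise,
and ordinary threshold tuning is optimal (Theorem~\ref{th:threshold}).

\section{Definitions of Scores and Sample Complexity}

Examples $(x,y)$ with $y\in\{0,1\}$ are drawn independently from a distribution $P$
with base rate $b=P(y=1)>0$.
We identify a classifier $h$ with the set of instances that it predicts positive.
The probabilities of a true positive, a false positive and a false negative are
$tp(h)$, $fp(h)$ and $fn(h)$.
A hat on one of our scores denotes its empirical version, with $0/0=0$.
The letters $c$ and $C$ denote positive universal constants that may change from line to line.
We make the usual measurability assumptions.

For $\beta>0$, write $\kappa=1/\beta^2$ and define
\[
D(h)=b+\kappa\, fp(h),\qquad J(h)=\frac{tp(h)}{D(h)},\qquad
F_\beta(h)=\frac{(1+\kappa)J(h)}{1+\kappa J(h)} .
\]
The last expression equals the usual F$\beta$ score.
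It increases with $J(h)$, so we work with $J(h)$ throughout.
For F1 we have $\kappa=1$, and $J(h)$ is the Jaccard index.
In this case the map from $J(h)$ to $F_1(h)$ fixes $0$ and $1$ and has slope between $1/2$ and $2$.
Scores, their distances from one, and tolerances therefore agree within a factor of two on the two scales.

Let $H$ be a class of VC dimension $d\ge1$.
The symbol $J$ without an argument denotes $\sup_{h\in H}J(h)$.
A learner \emph{succeeds} if its output $h$ has $J(h)\ge J-\varepsilon$.
Learners may be randomized and may return classifiers outside $H$.
A learner that always returns a member of $H$ is \emph{proper}.
The \emph{sample complexity} is the least $n$ for which some learner
succeeds from $n$ examples with probability at least $1-\delta$,
under every distribution with the given values of $b$ and $J$.
We assume $0<\varepsilon\le J$ and $0<\delta\le1/2$, and abbreviate
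\[
M=\frac{(1+\kappa J)\,\bigl(J(1-J)+\varepsilon\bigr)}{b\,\varepsilon^2},
\qquad
\Lambda(r)=d\ln\frac er+\ln\frac1\delta .
\]
For $\kappa=1$, the expression in (\ref{eq:main}) is of order $M\Lambda(J)$.

\subsection{A Basic Property of the Score}

For every classifier $h$ and every level $t$,
\begin{equation}
tp(h)-\kappa t\, fp(h)-tb=\bigl(J(h)-t\bigr)D(h).
\label{eq:level}
\end{equation}
Reaching level $t$ is thus a linear condition,
in which the cost of a false positive is set by the level itself.
This is the linearization of fractional programming \cite{dinkelbach,parambath}.
For $\kappa=1$ it expresses the rule of \cite[Theorem~1]{lipton}, see also \cite{zhao}:
an optimal classifier predicts positive where the odds of a positive label exceed the optimal Jaccard index.

\subsection{Known Results Used in the Proofs}

\textbf{Fact A} \cite{mqz}.
Let $L$ denote error rate and let $L^*=\inf_{h\in H}L(h)$.
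There is a learner whose output $h$, from $n$ examples of any distribution,
satisfies with probability at least $1-\delta$
\[
L(h)\le L^*+C\sqrt{\frac{L^*(d+\ln(1/\delta))}{n}}+C\,\frac{d+\ln(1/\delta)}{n}.
\]

\noindent\textbf{Fact B} \cite{haussler,lls}.
Let $\mu$ be a distribution on instances, let $0<r\le1$, and let $\oplus$ denote symmetric difference.
In the distance $\mu(h\oplus h')$, the class $H$ contains an $r$-cover of itself
of size at most $e(d+1)(2e/r)^d$.
If $\hat\mu$ is the empirical distribution of at least $C\Lambda(r)/r$ draws from $\mu$,
then with probability at least $1-\delta$, all $h,h'\in H$ satisfy
\[
\mu(h\oplus h')\le2\hat\mu(h\oplus h')+r,\qquad
\hat\mu(h\oplus h')\le2\mu(h\oplus h')+r .
\]

\noindent\textbf{Fact C} \cite{tsybakov,duchi}.
Consider distributions whose pairwise KL divergences are at most $\alpha$, and let $\delta\le1/12$.
\begin{enumerate}
\item[(i)] If a test on $n$ examples tells two of them apart with error at most $\delta$ under each,
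then $n\alpha\ge\ln(1/(4\delta))\ge c\ln(1/\delta)$.
\item[(ii)] Suppose that they are indexed by $\sigma\in\{1,\dots,K\}^m$ with $K\ge16$.
If an estimator gets at most $m/4$ coordinates of $\sigma$ wrong,
with probability at least $1-\delta$ under each, then $n\alpha\ge(m/5)\ln K$.
\end{enumerate}
To see the constant in (ii), note that a fixed guess is this close to a uniform $\sigma$
with probability at most $2^mK^{-3m/4}\le K^{-m/2}$.
Fano's inequality then gives $\frac{11}{12}\cdot\frac m2\ln K\le n\alpha+\ln2$.

\section{Prior Work}

Much of the theory of F1 concerns consistency.
\cite{ye} prove uniform convergence of the empirical score over a VC class,
and \cite{koyejo,narasimhan} prove consistency of thresholded probability estimates.
\cite{parambath} reduce F1 maximization to a search over misclassification costs.
\cite{kotlowski} bound the loss from tuning a threshold by $O(\sqrt{\log n/n})$,
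and \cite{chzhen} finds minimax rates under smoothness and margin assumptions.
However, these results do not identify the optimal dependence on the base rate or on the best achievable score.

Other work keeps track of the base rate.
Guarantees for precision and recall are derived from guarantees for error rate in \cite{juba,diochnos},
and are extended to random classification noise in \cite{rcn}.
These results aim at scores close to one.
\cite{aghbalou} obtain bounds in terms of the number of positive examples for balanced error,
where the costs depend only on the base rate.

The closest results concern error rate.
\cite{hlz} show that proper learners lose a logarithmic factor when the best error is small,
and Section~\ref{sec:proper} adapts their construction to F1.
The optimal learner of \cite{mqz} is a subroutine of ours.
Applied directly, it gives a bound that exceeds (\ref{eq:main}) by a factor of up to $1/(F\ln(e/F))$ at constant confidence.
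Theorem~\ref{th:recall} removes this factor.

We also use several familiar techniques.
Costs are imposed by rejection sampling \cite{zadrozny}.
Our tree of covers is a form of chaining \cite{dudley},
which has been used inside algorithms before, for example in \cite{gaillard}.
The use of the moment curve to obtain logarithmic lower bounds for halfspaces follows \cite{massartnedelec}.

\section{Optimal Learning Rules for F1 Maximization}

In this section, we construct the learner.
We start with a lemma about deciding whether a score is above or below a level.
A \emph{threshold family} consists of classifiers $\{x:s(x)\ge\theta\}$ for one fixed real function $s$.
A single classifier is a special case.

\begin{lemma}
\label{lem:test}
Fix a threshold family, a level $j\in(0,1]$ and a margin $\Delta>0$.
On $n$ examples, except with probability
\[
C\exp\left(-\frac{c\,nb\,\Delta^2}{(1+\kappa j)\,(j(1-j)+\Delta)}\right),
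\]
every member with $J(h)\ge j+\Delta$ has $\hat J(h)>j$,
and every member with $J(h)\le j-\Delta$ has $\hat J(h)<j$.
\end{lemma}

\begin{proof}
We first show that for nested events $E$, for $0<\zeta\le1$ and for $a>0$,
\begin{equation}
|\hat P(E)-P(E)|\le\zeta P(E)+a\quad\text{for all }E,
\label{eq:nested}
\end{equation}
except with probability $Ce^{-cn\zeta a}$.
For $k\ge0$ let $p_k=2^ka/\zeta$, and let $U$ be the union of the events of probability at most $p_k$.
Then $P(U)\le p_k$.
Except with probability $2e^{-cn\zeta^2p_k}$, Bernstein's inequality gives $|\hat P(U)-P(U)|\le\zeta p_k/4$.
In that case $U$ contains at most $2np_k$ examples.
Given their number, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} gives
$|\hat P(E)-\hat P(U)P(E|U)|\le\zeta p_k/4$ for all $E\subseteq U$,
except with probability $2e^{-n\zeta^2p_k/16}$.
So every $E$ with $P(E)\le p_k$ deviates by at most $\zeta p_k/2$.
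For the least such $k$, this is at most $\zeta P(E)+a$.
Summing the failure probabilities over $k$ proves the claim.

Apply (\ref{eq:nested}) to the events that define $tp$, $fn$ and $fp$, with
\[
\zeta=\frac{\Delta}{4(j(1-j)+\Delta)},\qquad a=\frac{\Delta b}{4(1+\kappa j)} .
\]
Let $S=(1-j)tp-j\,fn-\kappa j\,fp$.
By (\ref{eq:level}), $S=(J(h)-j)D(h)$.
If $|J(h)-j|\ge\Delta$, then $|S|\ge\Delta D(h)\ge\Delta b$.
Since $tp=jD(h)+S$, the absolute values of the three terms of $S$ sum to
\[
W=2(1-j)tp-S=2j(1-j)D(h)+(1-2j)S\le\frac{|S|}{2\zeta}.
\]
Hence $|\hat S-S|\le\zeta W+(1+\kappa j)a\le\frac34|S|$.
So $\hat S=(\hat J(h)-j)\hat D(h)$ has the same sign as $S$.
\qed
\end{proof}

\subsection{Competing with Classifiers of Low Recall}

This subsection concerns ordinary error rate, under a distribution $Q$ with base rate $q>0$.
Define the \emph{gain} $G(h)=tp(h)-fp(h)$, so that $L(h)=q-G(h)$.
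Gain is additive over disjoint sets.

\begin{theorem}
\label{th:recall}
There are a universal constant $A$ and a learner, given $H$, $\delta$ and $r,\zeta\in(0,1]$,
with the following property.
If $nqr\zeta^2\ge A\Lambda(r)$, then with probability at least $1-\delta$
its output $\hat h$ from $3n$ examples satisfies
\[
G(\hat h)\ge G(h)-\zeta\max\{tp(h),\,rq\}\qquad\text{for all }h\in H .
\]
\end{theorem}

It is useful to compare this with Fact~A before giving the proof.
A classifier with a small recall $r$ has error at least $(1-r)q$.
If it is the best in the class, Fact~A promises excess error of order $\sqrt{qd/n}$.
Theorem~\ref{th:recall} replaces $q$ by $qr\ln(e/r)$.
The learner uses positive examples alone to build small regions, applies Fact~A inside each region,
and then chooses a union of the resulting pieces.

\begin{proof}
Add the empty classifier to $H$, which at most doubles $d$.
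Split the data into three samples of size $n$.

\emph{Scales.}
Let $r_i=4^{-i}$.
Let $I$ be the least integer with $r_I\le\zeta r/6$, so that $r_I>\zeta r/24$.
For $i\le I$ put
\[
s_i=\max\{r_i,\;r_i^{1/4}r^{3/4}\},\qquad a_i=\sqrt{q\,r_i\Lambda(r_i)/n}.
\]
For $r_i<r$ we have $\Lambda(r_i)\le\Lambda(r)(1+\ln(r/r_i))$,
and $1+\ln z\le\min\{z,2\sqrt z\}$ for $z\ge1$.
For $r_i\ge r$ we have $\Lambda(r_i)\le\Lambda(r)$.
It follows that
\[
\frac{\Lambda(r_i)}{r_i}\le\frac{\Lambda(r_I)}{r_I}\le\frac{576\,\Lambda(r)}{\zeta^2r}\le\frac{576\,nq}{A},
\qquad
r_i\Lambda(r_i)\le\frac{2s_i^2\Lambda(r)}{r}.
\]
Therefore, when $A\ge576$,
\begin{equation}
\frac{\Lambda(r_i)}{n}\le a_i\le\frac{24}{\sqrt A}\;q\min\{r_i,\zeta s_i\}.
\label{eq:scales}
\end{equation}

\emph{Regions.}
Let $\mu$ be the distribution of $x$ given $y=1$.
Let $\hat q$ be the fraction of positives in the first sample, and let $\hat\mu$ be their empirical distribution.
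If there are no positives, return $\emptyset$.
For large $A$, the Chernoff bound and Fact~B show that with probability at least $1-\delta/2$,
we have $q/2\le\hat q\le2q$ and both inequalities of Fact~B hold with additive term $r_I$.
Condition on a first sample for which this is so.

For $0\le i\le I$, let $N_i$ be an $r_i$-cover of $H$ under $\hat\mu$ as in Fact~B,
with $\emptyset$ added, and with $N_0=\{\emptyset\}$.
For $g\in H$ choose $\pi_i(g)\in N_i$ within distance $r_i$ of $g$,
taking $\pi_i(g)=\emptyset$ whenever $\hat\mu(g)\le r_i$.
Form a tree whose nodes at depth $i$ are the members $g$ of $N_i$, the parent of $g$ being $\pi_{i-1}(g)$.
The \emph{region} $R$ of a node $g$ is $g$ minus the union of its strict ancestors.
Regions along a path from the root are disjoint.
At depth $i\ge1$,
\[
\mu(R)\le\mu(g\oplus\pi_{i-1}(g))\le2r_{i-1}+r_I\le9r_i .
\]

\emph{Pieces.}
Let $\bot$ be a dummy instance that belongs to no member of $H$.
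Consider a nonempty node at depth $i$, with region $R$.
In the second sample, replace every example outside $R$ by $(\bot,0)$.
Run the learner of Fact~A with failure probability $\delta_i=\delta/(2^{i+2}|N_i|)$,
and note that $\ln(1/\delta_i)\le C\Lambda(r_i)$.
The \emph{piece} $f$ of the node is the output intersected with $R$.

Under the modified distribution, each $h\in H$ has error $q\mu(R)-G(h\cap R)$,
and the output has error at least $q\mu(R)-G(f)$.
Since $\emptyset\in H$, the best error is at most $9qr_i$.
By Fact~A and (\ref{eq:scales}), except with probability $\delta_i$,
we have $G(f)\ge G(h\cap R)-Ca_i$ for all $h\in H$.
Taking $h=\emptyset$ and $A$ large gives $fp(f)\le tp(f)+qr_i$.
Hence $f$ has probability at most $19qr_i$.
Bernstein's inequality on the third sample then gives $|\hat G(f)-G(f)|\le Ca_i$,
except with probability $\delta_i$.

These failure probabilities sum to at most $\delta/2$ over all nodes.
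Let $u=\zeta q/250$.
By (\ref{eq:scales}), for large $A$ we may assume that every piece at depth $i$ satisfies
\begin{equation}
G(f)\ge G(h\cap R)-us_i\ \text{ for all }h\in H,\qquad|\hat G(f)-G(f)|\le us_i .
\label{eq:pieces}
\end{equation}

\emph{Selection.}
Let $\hat u=\zeta\hat q/250$, so that $u\le2\hat u\le4u$.
The \emph{value} of a path from the root to depth $I$
is the sum of $\hat G(f)-2\hat us_i$ over its nonempty nodes.
The output $\hat h$ is the union of the pieces on a path of largest value.
These pieces are disjoint, so by (\ref{eq:pieces}), $G(\hat h)$ is at least that value.

Fix $h\in H$ and let $\rho=\max\{\mu(h),r\}$.
Consider the path $g_0,\dots,g_I$ that ends at $g_I=\pi_I(h)$, with regions $R_i$.
By (\ref{eq:pieces}), its value is at least
\[
\sum_iG(h\cap R_i)-6u\sum_{i:\,g_i\ne\emptyset}s_i .
\]
The regions cover $g_I$, and $\mu(h\setminus g_I)\le3r_I\le\zeta r/2$.
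So the first sum is at least $G(h)-\zeta rq/2$.

For the second sum, note that $\hat\mu(h)\le3\rho$ and
$\hat\mu(g_{i+1}\oplus h)\le\sum_{l>i}r_l\le r_i/3$.
If $i<I$ and $g_i\ne\emptyset$, then $r_i<\hat\mu(g_{i+1})\le3\rho+r_i/3$, and so $r_i\le5\rho$.
Also $r_I\le5\rho$.
For all these depths $s_i\le r_i^{1/4}(5\rho)^{3/4}$.
Thus the second sum is at most $5\rho/(1-4^{-1/4})\le18\rho$.
Altogether,
\[
G(\hat h)\ge G(h)-\tfrac12\zeta rq-\tfrac{108}{250}\zeta\rho q\ge G(h)-\zeta\rho q .
\]
Since $\rho q=\max\{tp(h),rq\}$, this is the claim.
\qed
\end{proof}

\subsection{Maximizing F1 Without Knowing the Best Score}

By (\ref{eq:level}), the right cost for a false positive depends on the unknown value $J$.
We therefore train one classifier for each of many levels.
A union bound for the best validation score among them would cost a factor $\ln(1/\varepsilon)$.
Instead, we require each classifier to reach its own level.
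A poor classifier at a high level then needs a large fluctuation to be chosen,
and the failure probabilities decay geometrically.

\begin{theorem}
\label{th:upper}
There is a learner, given only $H$, $\beta$, $\varepsilon$ and $\delta$,
that succeeds with probability at least $1-\delta$
under every distribution for which $n\ge CM\Lambda(J)$.
\end{theorem}

\begin{proof}
Split the data into a training half and a validation half.
Let $\Delta=\varepsilon/5$.
The levels $j$ are the positive multiples of $\Delta$ with $j+\Delta\le1$.

For each level put $t=j+\Delta$ and $B=1+\kappa t$.
Keep each positive training example with probability $1/B$,
and each negative one with probability $\kappa t/B$.
Replace the others by $(\bot,0)$.
This gives independent examples from a distribution $Q$ with base rate $q=b/B$.
A classifier not containing $\bot$ has gain $G(h)=(tp(h)-\kappa t\,fp(h))/B$ under $Q$,
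where $tp$ and $fp$ refer to $P$.

If $t\le1/2$, run the learner of Theorem~\ref{th:recall} with $r=t$ and $\zeta=2\Delta/(5t)$.
Otherwise run the learner of Fact~A.
In both cases use failure probability $\delta/2$.
Remove $\bot$ from the output, which cannot reduce its gain, and call the result $h_j$.
Say that level $j$ \emph{passes} if $\hat J(h_j)\ge j$ on the validation half.
Return $h_j$ for the largest level that passes, or $\emptyset$ if none does.

\emph{One level is trained well.}
Let $j_0$ be the level in $(J-4\Delta,\,J-3\Delta]$, and let $t=j_0+\Delta$.
Then $2J/5\le t\le J-2\Delta$.
Hence $\Lambda(t)\le2\Lambda(J)$ and $t(1-t)\le J(1-J)+\varepsilon$.
Choose $h^*\in H$ with $J(h^*)\ge t+\Delta$.
By (\ref{eq:level}), $G(h^*)\ge tq+\Delta D(h^*)/B$.
So $J(h_{j_0})\ge t$ provided that
\begin{equation}
G(h_{j_0})\ge G(h^*)-\Delta D(h^*)/B .
\label{eq:goal}
\end{equation}

Suppose that $t\le1/2$.
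Theorem~\ref{th:recall} needs at most $CBt\Lambda(t)/(b\varepsilon^2)\le CM\Lambda(J)$ examples.
It loses at most
\[
\zeta\max\{tp(h^*),tb\}/B\le\zeta JD(h^*)/B\le\Delta D(h^*)/B .
\]
Suppose instead that $t>1/2$.
The error of $h^*$ under $Q$ is $q-G(h^*)\le(1-t)q$.
Fact~A therefore loses at most $\Delta q\le\Delta D(h^*)/B$ given
$C(d+\ln(1/\delta))(1-t+\Delta)/(q\Delta^2)$ examples, which is again at most $CM\Lambda(J)$.
In both cases (\ref{eq:goal}) holds with probability at least $1-\delta/2$.

\emph{No poor classifier is chosen.}
Condition on a training half for which (\ref{eq:goal}) holds.
By Lemma~\ref{lem:test}, level $j_0$ passes except with probability $Ce^{-cn/M}$.
Now consider a level $j=j_0+i\Delta$ with $i\ge1$ and $J(h_j)<J-\varepsilon$.

If $j\le2J$, apply Lemma~\ref{lem:test} at level $j$ with margin $(i+1)\Delta$.
We have $J(h_j)\le j-(i+1)\Delta$ and $1+\kappa j\le2(1+\kappa J)$, and
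\[
j(1-j)+(i+1)\Delta\le(i+1)\bigl(J(1-J)+\varepsilon\bigr).
\]
So level $j$ passes with probability at most $Ce^{-c(i+1)n/M}$.

If $j>2J$, then passing implies $\hat J(h_j)\ge2J$.
Apply Lemma~\ref{lem:test} at level $2J$ with margin $J$.
Since $M\ge(1+\kappa J)/(b\varepsilon)$, the probability of passing is at most $Ce^{-c(J/\varepsilon)n/M}$.
There are at most $5/\varepsilon$ such levels,
and $\ln(5/\varepsilon)\le2(J/\varepsilon)\ln(e/J)$.

When $n\ge CM\Lambda(J)$, all these probabilities sum to at most $\delta/2$.
Outside these events, the learner returns some $h_j$ with $j\ge j_0$ and $J(h_j)\ge J-\varepsilon$.
\qed
\end{proof}

\section{Linear Classifiers}

We now show that Theorem~\ref{th:upper} cannot be improved.
The hard distributions have finite support.
Write $\pos(x)=P(x,1)$ and $\nega(x)=P(x,0)$, and put $\gamma=\kappa J$.
Let $h^\circ=\{x:\pos(x)\ge\gamma\,\nega(x)\}$.
The \emph{cost} of mislabeling $x$, relative to $h^\circ$, is $|\pos(x)-\gamma\,\nega(x)|$.

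\begin{lemma}
\label{lem:cost}
Suppose that $tp(h^\circ)-\gamma fp(h^\circ)=Jb$, that $D(h^\circ)\le2b$,
and that every $x\notin h^\circ$ has $\pos(x)\le(1-2\varepsilon/J)\gamma\,\nega(x)$.
Then $J(h^\circ)=J$ is the best score of any classifier.
Every $h$ with $J(h)\ge J-\varepsilon$ has total cost at most $4\varepsilon b$.
\end{lemma}

\begin{proof}
By (\ref{eq:level}), the total cost of $h$ is $X=(J-J(h))D(h)$.
It is nonnegative, which gives the first claim.
Each $x\in h\setminus h^\circ$ costs at least $2\varepsilon\kappa\,\nega(x)$.
So if $J(h)\ge J-\varepsilon$, then $X\le\varepsilon D(h)\le\varepsilon D(h^\circ)+X/2$.
\qed
\end{proof}

\begin{theorem}
\label{th:lower}
Let $H$ be the class of halfspaces in $\mathbb R^p$, with $p\ge2$.
Suppose that $b\le\min\{1/2,\kappa J/6\}$, that $\varepsilon\le J/4096$, and that $\delta\le1/12$.
Then the sample complexity is at least
\[
c\,M\left(p\ln\frac eJ+\min\{\kappa,1/\kappa\}\ln\frac1\delta\right).
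\]
\end{theorem}

For F1, predicting every instance positive has Jaccard index $b$.
The condition on $b$ thus asks only that the best classifier beat this trivial one by a constant factor.

\begin{proof}
The support consists of a \emph{core} point, a \emph{background} point, and $m$ groups of $K$ points.
One point of each group is \emph{special}, as given by an unknown $\sigma\in\{1,\dots,K\}^m$.
The others are \emph{ordinary}.

For $2m\le p$, place the group points on the curve $z\mapsto(z,z^2,\dots,z^{2m})$.
Let $z_1,\dots,z_m$ be the parameters of the special points.
On the curve, $\prod_i(z-z_i)^2$ is an affine function of the coordinates,
with coefficient one on the last coordinate.
It vanishes at the special points and is positive at the ordinary ones.
Place the two remaining points far out on the last axis, in opposite directions.
Then for every $\sigma$, a hyperplane separates the special points and one fixed outer point
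from the ordinary points and the other outer point.
We may name either outer point the core, so $h^\circ\in H$ in each construction below.

The core has no negative mass.
Its positive mass is chosen so that $tp(h^\circ)-\gamma fp(h^\circ)=Jb$.
The background receives whatever mass is needed to bring the totals to $b$ and $1-b$.
In each construction the groups have negative mass at most $b/\gamma$.
At the background, therefore, $\gamma\,\nega\ge\gamma/2-b\ge2b\ge2\pos$,
as Lemma~\ref{lem:cost} requires.
Let $B=\max\{1,\gamma\}$.

\emph{Case 1: $\varepsilon\le J(1-J)/2048$.}
Here $M\le4BJ(1-J)/(b\varepsilon^2)$.
Take any $K$ with $2\le K\le32/J$, and define $w$ and $\tau$ by
\[
mw=\frac{J(1-J)b}{64},\qquad\tau mw=16\varepsilon b .
\]
Then $3\varepsilon/J\le\tau\le1/2$ and $mKw\le(1-J)b/2$.
Give special points the sign $s=1$ and ordinary points the sign $s=-1$.
A point of sign $s$ has
\[
(\pos,\nega)=
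\begin{cases}
\bigl((1+s\tau)w,\ w/\gamma\bigr)&\text{if }\gamma\le1,\\
\bigl(w,\ (1-s\tau)w/\gamma\bigr)&\text{if }\gamma>1.
\end{cases}
\]
In both cases $\pos-\gamma\,\nega=s\tau w$.
The core has mass $Jb-16\varepsilon b\ge0$.
The groups have positive mass at most $(1-J)b$ and negative mass at most $b/\gamma$,
so the distribution exists.
Also $D(h^\circ)\le b+mw/J\le2b$,
and ordinary points have $\pos\le(1-2\tau/3)\gamma\,\nega$.
Thus Lemma~\ref{lem:cost} applies.

A successful classifier mislabels at most $4\varepsilon b/(\tau w)=m/4$ group points.
It therefore yields an estimate of $\sigma$ with at most $m/4$ wrong coordinates.
Changing one coordinate of $\sigma$ exchanges two masses $(1\pm\tau)w/B$.
So all pairwise KL divergences are at most
\[
\alpha=m\cdot\frac{2\tau w}{B}\ln\frac{1+\tau}{1-\tau}
\le\frac{8\tau^2mw}{B}
=\frac{8(16\varepsilon b)^2}{B\,mw}\le\frac CM .
\]
With $m=\lfloor p/2\rfloor$ and $K=\lfloor32/J\rfloor$, Fact~C(ii) gives $n\ge cMp\ln(e/J)$.
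With $m=1$ and $K=2$, Fact~C(i) gives $n\ge cM\ln(1/\delta)$.

\emph{Case 2: $\varepsilon>J(1-J)/2048$.}
Here $J>1/2$ and $M\le CB/(b\varepsilon)$.
Let $K=1+\lceil\max\{\gamma,1/\gamma\}\rceil$.
Give every group point mass $w=16\varepsilon b/(mB)$ and a deterministic label.
If $\gamma\le1$, special points are positive and ordinary points are negative.
If $\gamma>1$, the labels are reversed.
The groups have positive mass at most $32\varepsilon b\le Jb$ and negative mass at most $b/\gamma$.
Since $D(h^\circ)=b$, Lemma~\ref{lem:cost} applies again.

Mislabeling a special point costs $Bw$.
Mislabeling an ordinary point costs between $Bw/(K-1)$ and $2Bw/(K-1)$.
Let $X$ be the cost incurred on the groups.
Then $X\le3mBw$, and success requires $X\le mBw/4$.

Draw $\sigma$ uniformly and condition on the sample.
Suppose that $k$ points of a group are unseen, and that the special point is among them.
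It is then uniform on these $k$ points.
Either label for such a point has expected cost at least $(1-1/k)Bw/(K-1)$.
So the group has expected cost at least $(k-1)Bw/(K-1)$.
The special point and a given ordinary point are both unseen with probability $(1-2w)^n$.
Hence $\mathbb E X\ge mBw(1-2w)^n$.

If $n\le1/(4w)$, then $\mathbb EX\ge mBw/2$.
This forces $X>mBw/4$ with probability at least $1/11>\delta$.
With $m=\lfloor p/2\rfloor$ we conclude that $n\ge cMp$, and here $\ln(e/J)\le2$.

Finally, take $m=1$.
The whole group is unseen with probability $(1-Kw)^n$.
Given this event, $X$ has mean at least $Bw$, so the learner fails with probability at least $1/4$.
Since $Kw\le1/2$, it follows that $n\ge\ln(1/(4\delta))/(2Kw)$.
As $K\le6\max\{\kappa,1/\kappa\}$, this is at least $cM\min\{\kappa,1/\kappa\}\ln(1/\delta)$.
\qed
\end{proof}

Halfspaces in $\mathbb R^p$ have VC dimension $d=p+1$.
Theorems~\ref{th:upper} and~\ref{th:lower} therefore match for each fixed $\beta$.
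At constant confidence, they match uniformly in $\beta$.
For F1 we obtain the following.

\begin{corollary}
Suppose that $b\le F/12$, that $\varepsilon\le cF$, and that $\delta\le1/12$.
For linear classifiers in two or more dimensions,
the sample complexity of coming within $\varepsilon$ of the best F1 score $F$ is given by (\ref{eq:main}).
\end{corollary}

\section{Case Study: Threshold Tuning}

In practice, F1 is often maximized by fixing a real-valued score
and choosing the threshold that does best on held-out data.
For rare labels, no alternative improves on the worst-case sample size of this method by more than a constant factor.

\begin{theorem}
\label{th:threshold}
Let $\kappa=1$.
For any threshold family, maximizing empirical F1 succeeds with probability at least $1-\delta$
when $n\ge CM\ln(1/\delta)$.
Under the conditions on $b$, $\varepsilon$ and $\delta$ in Theorem~\ref{th:lower},
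every learner for thresholds on the real line needs $n\ge cM\ln(1/\delta)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:test} with $j=J-\varepsilon/2$ and $\Delta=\varepsilon/4$.
Some member has score at least $j+\Delta$, so the best empirical score exceeds $j$.
The maximizer therefore has true score greater than $j-\Delta$.

For the lower bound, order five points as core, $x_1$, $x_2$, $x_3$, background.
Use the parameters and the core and background masses as prescribed in the proof of Theorem~\ref{th:lower}, with $m=1$.

In Case~1, give $(x_1,x_2,x_3)$ the signs $(1,-1,0)$ or $(0,1,-1)$.
Lemma~\ref{lem:cost} applies as before, and in both distributions some threshold has zero cost.
Mislabeling $x_2$ costs $\tau w=16\varepsilon b$, so a successful classifier identifies the distribution.
The KL divergence is at most the $\chi^2$ divergence, which is at most $12\tau^2w\le C/M$.
Fact~C(i) gives the claim.

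In Case~2, put positive mass $w=16\varepsilon b$ at $x_1$ and negative mass $w$ at $x_2$,
or else put these masses at $x_2$ and $x_3$.
Mislabeling $x_2$ costs at least $Jw>4\varepsilon b$.
With probability $(1-2w)^n$ the sample avoids all three points,
and it then has the same law under both distributions.
So $2\delta\ge(1-2w)^n$, which gives the claim.
\qed
\end{proof}

The same constructions apply to an arbitrary class, at the expense of the logarithm.

\begin{corollary}
\label{cor:any}
Let $\kappa=1$, and assume the conditions on $b$, $\varepsilon$ and $\delta$ in Theorem~\ref{th:lower}.
Every class of VC dimension $d\ge5$ has sample complexity at least $cM(d+\ln(1/\delta))$.
Hence (\ref{eq:main}) is tight for every such class when $F$ is bounded away from zero.
\end{corollary}

\begin{proof}
Place the hard distributions on a shattered set.
By Lemma~\ref{lem:cost}, the best score in the class is still $J$.
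Theorem~\ref{th:threshold} uses five points and gives $cM\ln(1/\delta)$, which suffices when $d<18$.
For $d\ge18$, use $m=\lfloor(d-2)/16\rfloor$ groups, with $K=16$ in Case~1 and $K\le3$ in Case~2.
This gives $cMd$.
\qed
\end{proof}

\section{The Price of Proper Learning}
\label{sec:proper}

The learner of Theorem~\ref{th:upper} may return a classifier outside $H$.
We show that this freedom is necessary, by adapting the construction of \cite{hlz}.

\begin{theorem}
\label{th:proper}
Let $\kappa=1$, $b\le1/64$, $J\le1/2$, $\varepsilon\le J/18$ and $\delta\le1/12$.
For every $d\ge1$ there is a class of VC dimension $d$, depending only on $d$ and $b$,
for which every proper learner needs
\[
n\ge c\,\frac{dJ^2\ln(1/b)}{b\,\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Take a core, a background, and $d$ groups of $K=\lfloor1/(4b)\rfloor\ge16$ points.
A classifier in the class consists of the core and exactly one point from each group.
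This class has VC dimension $d$.

Let $\tau=9\varepsilon/J\le1/2$ and $w=b/(d(1-\tau))$.
All group points are negative.
One special point in each group has mass $(1-\tau)w$, and the others have mass $w$.
Their total mass is at most $2Kb\le1/2$.
The core has positive mass $2Jb$, and the background takes the remaining mass of each label.

A classifier that misses the special point in $k$ groups has score $2Jb/(2b+k\tau w)$.
The best score is thus $J$.
If $k>d/4$, the score falls short of $J$ by more than $J\tau/(8+\tau)>\varepsilon$.
Pairwise KL divergences are at most $d\tau w\ln\frac1{1-\tau}\le4b\tau^2$.
Fact~C(ii) gives $n\ge d\ln K/(20b\tau^2)$.
\qed
\end{proof}

For example, fix $d$, $\varepsilon$, $\delta$ and $J=1/2$, and let the base rate tend to zero.
The learner of Theorem~\ref{th:upper} needs only a bounded expected number $nb$ of positive examples.
On the classes of Theorem~\ref{th:proper}, maximizing empirical F1 needs a number that grows like $\ln(1/b)$ or faster.

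\section{Discussion}

We have determined the worst-case sample complexity of agnostic learning for F1 on rare labels,
as a function of the dimension, the base rate, the best score, the tolerance and the confidence.
Two logarithmic factors arise from choosing among many classifiers that look alike on a sample.
The factor $\ln(1/b)$ comes from the negative examples, and a learner can avoid it by leaving the class.
The factor $\ln(e/F)$ comes from the positive examples, and for linear classifiers no learner can avoid it.
For a single threshold, neither is present.

Some questions remain.
For a particular class and small $F$, our bounds place the dimension term between $d$ and $d\ln(e/F)$.
Both extremes occur, but we do not characterize the classes in between.
Our lower bounds also do not cover best scores within a small constant factor of the trivial score.
Finally, the results concern the number of examples only, and we make no claim that the optimal learner is computationally efficient.

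\end{document}
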